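# Spontaneous Freezing in a Fully Connected Neural Network with Two-State Adapting Synapses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ Ising neurons, fully connected by two-state synapses that follow a stochastic Hebbian rule at all times. The synaptic transition probability is $g/\sqrt N$ and the inverse temperature is $b/\sqrt N$, with $g,b>0$ fixed. The initial state is random and there are no stimuli. We prove that the coupled dynamics has the sharp threshold $g_c=1/\chi-\chi$, where $\chi=E[Z\tanh bZ]$ and $Z$ is a standard Gaussian. Below $g_c$, with high probability, neurons and synapses remain disordered for $\exp(N^c)$ steps. Above $g_c$, with high probability, all but an arbitrarily small fraction of the neurons freeze into a pattern that was never presented, and the synapses between them come to store it. The freezing time is of order $\log N$ and is determined up to a bounded number of steps.

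## 1. Introduction.

A neural network whose synapses never stop adapting learns from its own activity as well as from stimuli. If it learns too fast, it may imprint a state visited by chance and stay trapped there. In this work we determine how fast is too fast for a fully connected network with the stochastic learning rule of Tsodyks [2] and Amit and Fusi [3].

Lattanzi, Nardulli, Pasquariello and Stramaglia [1] coupled this rule to a parallel dynamics of neurons with $K$ inputs each. They derived flow equations for strong dilution and $t\ll\log N$. They kept the transition probability $q$ at order $1/K$, since one step imprints a state when $q$ is of order $\sqrt{\log K/K}$. They argued qualitatively that a disordered network at low temperature ends in a *separable* configuration $J_{ij}=s_is_j$, a symmetry breaking also discussed in [4]. They left the fully connected network as an open problem.

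Since then Clark and Abbott [5] and Hara and Kabashima [6] have applied non-rigorous dynamical mean-field theory to dense networks with continuous plastic couplings. Freezing with unbounded couplings on a fixed finite graph is discussed in [7]. For quenched couplings, rigorous mean-field limits on a fixed time interval are given in [8, 9, 10]. The transition found here cannot be seen on a fixed time interval, where the disordered solution holds for every $g$.

The model is that of [1] with $K=N$, two-state synapses and no stimuli. The variables $s_i(0),J_{ij}(0)\in\{-1,1\}$, $1\le i,j\le N$, are independent fair signs. Put $\phi(x)=\tanh bx$. The rules are

$$s_i(t+1)={\rm sign}\big(z_i(t)+\ell_i(t)\big),\qquad z_i(t)=N^{-1/2}\sum_jJ_{ij}(t)s_j(t),\tag{1}$$

$$J_{ij}(t+1)=\begin{cases}s_i(t)s_j(t)&\text{with probability }q=g/\sqrt N,\\ J_{ij}(t)&\text{with probability }\lambda=1-q.\end{cases}\tag{2}$$

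All random choices are independent, and $P(\ell_i(t)\le x)=\frac12(1+\phi(x))$. The inverse temperature is thus $b/\sqrt N$, far above the critical value $2.017/K$ of [1]. Define

$$Q(t,\tau)=\frac{s(t)\cdot s(\tau)}N,\qquad \chi=E\phi'(Z)=E[Z\phi(Z)],\qquad \rho=\chi g+\chi^2,\qquad g_c=\frac1\chi-\chi .$$

Note that $g<g_c$ exactly when $\rho<1$.

**Theorem.** *Fix $b,g>0$.*

*(i) If $g<g_c$, there are $c,C>0$ such that, for large $N$ and with probability at least $1-\exp(-N^c)$,*

$$|Q(t,\tau)|\le N^{-1/5},\qquad \max_{\xi\in\{-1,1\}^N}\Big|\frac1{N^2}\sum_{i,j}J_{ij}(t)\xi_i\xi_j\Big|\le\frac C{\sqrt N}$$

*for all $\tau<t\le\exp(N^c)$.*

*(ii) If $g>g_c$, put*

$$t_N=\frac{2\log N+\log\log N}{4\log\rho}.$$

*For every $\theta>0$ there is $L$ such that the following hold, for large $N$, with probability at least $1-\theta$. First, $|Q(t,\tau)|\le\theta$ for $\tau<t\le t_N-L$. Second, there are a pattern $\xi$ and a set $V$ of at least $(1-\theta)N$ neurons such that, for $i,j\in V$,*

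$$s_i(t)=\xi_i\quad(t_N+L\le t\le e^{N^{1/3}}),\qquad J_{ij}(t)=\xi_i\xi_j\quad(N^{2/3}\le t\le e^{N^{1/3}}).$$

The two terms of $\rho$ have different origins. Suppose that $s(t)$ has a small overlap with an earlier state $s(\tau)$. The Hebbian trace of $s(\tau)$ reproduces this overlap with gain $\chi g$. Moreover, the two states are propagated by nearly the same random synapses, so $s(t+1)$ acquires an overlap with $s(\tau+1)$, with gain $\chi^2$. When the gains add up to more than one, fluctuations of size $N^{-1/2}$ grow.

Some ingredients of the proof have precedents. A Stein identity for the couplings, conditioned on the trajectory, is used by Arnese and Hu [10]. The single-site process of section 5 is of the type found in [5, 6], and Lemma 3 uses the change of measure of [8, 9].

Section 2 derives flow equations for the overlaps, assuming a lemma on the local fields. Section 3 analyses them and proves (i). Section 4 proves the lemma. Sections 5 and 6 follow the instability until the network freezes. Two auxiliary inequalities are proved in the Appendix.

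## 2. Flow equations.

Below, $|\cdot|$ is the Euclidean norm, and constants may depend on $b$ and $g$. Sequences indexed by time are row vectors. We write $(xU)(\tau)=x(\tau-1)$ and

$$M=\chi gI+\chi^2U.$$

**Conditioning on the history.** Put $\Delta=N^{-1/1000}$ and $\eta=\Delta^2$. An observer, who does not affect the dynamics, records the spins and the noisy fields $Y_i(t)=z_i(t)+\eta Z_i(t)$, where the $Z_i(t)$ are independent standard Gaussians. Let $\mathcal H_t$ be generated by $s(0),\dots,s(t)$ and $Y(0),\dots,Y(t-1)$.

For prescribed spins, rule (2) defines independent Markov chains. We call their law the *prior*. Their means are

$$W_{ij}(t)=q\sum_{\tau<t}\lambda^{t-1-\tau}s_i(\tau)s_j(\tau).$$

The probability of a history factorizes over $i$. Hence the rows of $J$ are independent given $\mathcal H_t$, and row $i$ has the prior law reweighted by $\exp\sum_{\tau<t}\mathcal L_{i\tau}(z_i(\tau))$, where

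$$\mathcal L_{i\tau}(x)=bs_i(\tau+1)x-\log\cosh bx-\frac{(Y_i(\tau)-x)^2}{2\eta^2}.\tag{3}$$

Put $\mu(t)=E[s(t)\mid\mathcal H_{t-1}]$, $\mu(0)=0$ and $f=s-\mu$. By the factorization, $\mu_i(t)$ depends only on the past spins and on $Y_i$.

**Scales and norms.** Fix a small $\varepsilon>0$ and let $T=\lceil N^{1/2+\varepsilon}\rceil$. Terms bounded by $\lambda^T$ times a power of $N$ are negligible and will be dropped. We follow the network up to $t_{\max}=\exp(N^{c'})$ if $g<g_c$, and up to $t_{\max}=\log^2N$ if $g>g_c$. Let

$$n=\min(T,t_{\max}),\qquad \omega=\sqrt{n/N}.$$

We write $X\lesssim X'$, or $X=\tilde O(X')$, if $|X|\le N^{C\varepsilon}X'$ outside an event of probability $\exp(-N^c)$. Here $C$ is a numerical constant and $c=c(\varepsilon)>0$. We choose $\varepsilon$ so that all factors $N^{C\varepsilon}$ are below $\Delta^{-1/10}$, and $c'$ so that all estimates hold simultaneously up to $t_{\max}$. Our variables have moments polynomial in $N$. Such estimates therefore pass to conditional expectations, by the Markov and Cauchy–Schwarz inequalities.

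Suppose that $v\in\mathbb R^N$ is determined by $\mathcal H_{t-1}$, $s_i(t)$, $Y_i(t-1)$ and row $i$ of $J$ up to time $t$. Conditional independence and Hoeffding's inequality give

$$v\cdot s(t)\lesssim|v\cdot\mu(t)|+|v|.\tag{4}$$

For a matrix, $\|\cdot\|$ and $\|\cdot\|_F$ denote the largest operator and Frobenius norms obtained by restricting each time index to an interval of length $T$. The usual product inequalities hold up to a constant when one factor has bandwidth $O(T)$. Triangular truncation costs a factor $O(\log T)$ [11]. Entrywise multiplication by the correlation kernel $\lambda^{|t-\tau|}$ does not increase the norm.

**Order parameters.** Let

$$D_t(\tau)=\lambda^{t-\tau}1\{0<t-\tau\le T\},\qquad x_t(\tau)=D_t(\tau)Q(t,\tau),\qquad a_t=|x_t|+\frac{|\mu(t)|}{\sqrt N}+\omega .$$

Let $\Lambda_t$ have rows $x_0,\dots,x_t$, and let $S$ have rows $s(0),\dots,s(t)$. Put $\bar a=N^{3\varepsilon}\omega$ if $g<g_c$, and $\bar a=N^\varepsilon\Delta$ if $g>g_c$. We call $t$ *good* if $\|\Lambda_t\|\le\Delta$ and $a_\tau\le\bar a$ for all $\tau\le t$.

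On an interval of length $1/q$, the strictly lower part of $Q$ is conjugate to $\Lambda_t$ by a diagonal matrix with condition number at most $3$. At a good time $Q$ thus has norm at most $2$ on every such interval, and

$$\|S\|^2=O(N^{1+\varepsilon}),\qquad \sqrt n\,\bar a\lesssim1,\qquad \sqrt n\,\bar a^2\lesssim\Delta^2.\tag{5}$$

With $\Gamma=\Lambda_{t-1}+\Lambda_{t-1}^{\sf T}$, define

$$\alpha_t=x_t(I-\Gamma+\Gamma^2-\Gamma^3),\qquad \alpha'_t=\frac g\lambda(x_t-\alpha_t\Lambda_{t-1}),\qquad \hat z_i(t)=\alpha_t\cdot Y_i+\alpha_t'\cdot s_i .$$

**Lemma 1.** *At a good time $t$ we have $z_i(t)\lesssim1$. Moreover, there are $\mathcal H_t$-measurable $\delta_i(t)$, with $|\delta(t)|\lesssim\sqrt N(\Delta^2a_t+|x_t|^2)$, such that*

$$\big|E[F(z_i(t))\mid\mathcal H_t]-E_ZF(\hat z_i(t)+Z)\big|\le\delta_i(t)$$

*whenever the derivatives of $F$ of orders $1$ to $4$ are bounded by $1$.*

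**Proposition 2.** *Let $t$ be good and put $\nu_\tau(\tau')=D_\tau(\tau')f(\tau)\cdot s(\tau')/N$. For $\tau\le t$,*

$$x_{\tau+1}=(x_\tau M)\circ D_{\tau+1}+\nu_{\tau+1}+R_{\tau+1},\tag{6}$$

*where $\circ$ is the entrywise product and*

$$\|\nu\|\le N^{2\varepsilon}\omega,\quad \|R\|\lesssim\Delta^2,\quad |R_{\tau+1}|\lesssim\Delta a_\tau,\quad \frac{|\mu(\tau+1)|}{\sqrt N}\le C|x_\tau|+\Delta^{1/2}a_\tau .\tag{7}$$

*These bounds hold outside an event of probability $\exp(-N^c)$.*

*Proof.* Let $A,A'$ have rows $\alpha_\tau,\alpha'_\tau$. They are built from $\Lambda=\Lambda_t$ by products and triangular truncations. Hence $A-\Lambda$ and $A'-g\Lambda$ have norm $\lesssim\Delta^2$, and their rows have norm $\lesssim\Delta|x_\tau|$.

Put $y(\tau)=Y(\tau)-E[Y(\tau)\mid\mathcal H_\tau]$, and define $d,e$ by

$$Y=y+\hat z+d,\qquad \mu(\tau+1)=\chi\hat z(\tau)+e(\tau).$$

Lemma 1 and (5) give

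$$|d_i|\le\delta_i,\qquad e_i=O\big(\delta_i+\min(|\hat z_i|,\hat z_i^2)\big),\qquad \|\delta\|_F\lesssim\Delta^2\sqrt N.$$

Lemma A of the Appendix gives $\|y\|\lesssim\sqrt N$. Since $\hat z=AY+A'S$, it follows that $\|Y\|\lesssim\sqrt N$ and $\|\hat z\|\lesssim\Delta\sqrt N$.

We next bound $e$. With $B=A+\chi A'U^{\sf T}$,

$$\hat z=B\hat z+(Ay+A'f)+(Ad+A'U^{\sf T}e).$$

Substituting this equation into itself gives $\hat z=\hat z'+\hat z''$, where

$$\hat z'=(I+B)(Ay+A'f),\qquad \hat z''=B^2\hat z+(I+B)(Ad+A'U^{\sf T}e).$$

By Lemma A(a), $\sum_i\hat z_i'(\tau)^4\lesssim N|x_\tau|^4$. Thus

$$|e(\tau)|\lesssim|\delta(\tau)|+\sqrt N|x_\tau|^2+|\hat z''(\tau)|.$$

Since $\|B\|_F\lesssim1$, we have $\|\hat z''\|_F\lesssim\Delta^2\sqrt N+\Delta\|e\|_F$. These two bounds and (5) yield $\|e\|_F\lesssim\Delta^2\sqrt N$. Then $|\hat z''(\tau)|\lesssim\Delta^2\sqrt N|x_\tau|$, so that $|e(\tau)|\lesssim\Delta\sqrt Na_\tau$.

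In particular $Y-y$ and $S-f$ have norm $\lesssim\Delta\sqrt N$. The innovations $y(\tau)$ and $f(\tau+1)$ appear at the same step. By Lemma A(b), the scalar products of innovations from different steps form matrices of norm $\lesssim N\omega$.

The scalar products at a single step are within $\tilde O(\sqrt N)$ of their conditional means. To compute these means, apply Lemma 1 to $z$, $\phi(z)$, $z\phi(z)$ and $(z-\hat z_i)^2$. The last function can be cut off, because $z_i\lesssim1$ and $\hat z_i\lesssim\sqrt n\,\bar a\lesssim1$. We obtain

$$\|SS^{\sf T}/N-I\|\lesssim\Delta,\qquad\|YS^{\sf T}/N-\chi U\|\lesssim\Delta,\qquad\|Y\|\le3\sqrt N.$$

Finally, insert $s(\tau+1)=f(\tau+1)+\chi(\alpha_\tau Y+\alpha'_\tau S)+e(\tau)$ into the definition of $x_{\tau+1}$. This gives (6) and the last three bounds in (7). The first bound is Lemma A(b). ∎

## 3. Analysis of the cases $g<g_c$ and $g>g_c$.

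**The case $g<g_c$.** Time $0$ is good. If $t$ is good, (6) and (7) give

$$\|\Lambda_{t+1}\|\le\rho\Delta+o(\Delta)\le\Delta,\qquad |x_{\tau+1}|\le\rho|x_\tau|+2N^{2\varepsilon}\omega\quad(\tau\le t).$$

Therefore $|x_\tau|=O(N^{2\varepsilon}\omega)$ for $\tau\le t+1$, and (7) gives $a_{t+1}\le\bar a$. By induction every $t\le t_{\max}$ is good. For any $\tau<t$, inequality (4) now gives $Q(t,\tau)\lesssim\bar a\lesssim N^{-1/4}$.

For the synapses, split the past into intervals of length $1/q$. On each of them $Q$ has norm at most $2$, so $\xi^{\sf T}W\xi=O(qN^2)$ for every $\xi$. Moreover,

$$J(t)-W(t)=\lambda^tJ(0)+\sum_{r<t}\lambda^{t-1-r}\zeta(r).\tag{8}$$

Given the full past, the entries of $\zeta(r)$ are independent, centred, bounded by $2$ and of variance at most $4q$. Freedman's inequality gives $|\xi^{\sf T}(J-W)\xi|\le CN^{3/2}$ outside an event of probability $e^{-2N}$. A union bound over $\xi$ and $t$ completes the proof of (i).

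**The case $g>g_c$.** Let $t_1=\lfloor(\frac12-\frac1{500})\log N/\log\rho\rfloor$. By induction, (6) and (7) give $a_t\lesssim\rho^tN^{-1/2}$ for $t\le t_1$. Hence these times are good, and $\|\Lambda_{t_1}\|_F\lesssim\Delta^2$. Iterating (6),

$$x_{t_1}=\sum_{k\le t_1}\nu_kM^{t_1-k}+\tilde O(\Delta\rho^{t_1}N^{-1/2}).$$

The matrix $\rho^{-t}M^t$ is convolution with the binomial distribution $\pi_t$ of parameters $t$ and $\chi^2/\rho$. By the local limit theorem, $|\pi_t|\sim ct^{-1/4}$, and $|\pi_{t-k}U^\tau-\pi_t|=o(|\pi_t|)$ for fixed $k,\tau$. Also $E\sum_\tau|\nu_k(\tau)|\le k/\sqrt N$, so the terms with large $k$ contribute a geometrically small tail. Consequently

$$x_{t_1}=N^{-1/2}\rho^{t_1}\big(\Xi\,\pi_{t_1}+o_P(|\pi_{t_1}|)\big),\qquad \Xi=\sum_{k\le t_1}\rho^{-k}\sqrt N\sum_\tau\nu_k(\tau).\tag{9}$$

Given $\mathcal H_{k-1}$, the variable $\sqrt N\sum_\tau\nu_k(\tau)$ is a sum of independent centred terms of size $O(k/\sqrt N)$, with total variance tending to $k$. Thus $\Xi$ converges in law to a centred Gaussian of variance $\sum_kk\rho^{-2k}>0$. We continue from (9) in section 5.

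## 4. The synaptic correlations.

Given $\mathcal H_t$, the synapses of one neuron are correlated through about $\sqrt N$ past fields. Here we control these correlations and prove Lemma 1. Fix a good time $t$ and a neuron $i$, whose index we mostly omit. Put $\sigma_j=s_j/\sqrt N$.

**Preliminary bounds.** For $\tau\le t$,

$$\sum_jW_{ij}(\tau)^2\lesssim n,\qquad\sum_{i,j}W_{ij}(\tau)^4\lesssim N.\tag{10}$$

The first bound follows from (5). For the second, let $i\ne j$ and split $s_is_j$ into $\mu_i\mu_j$ and a martingale difference. The martingale part of $W_{ij}$ is $\lesssim\omega$. The other part has entries at most $1$ and Frobenius norm $\lesssim qnN\bar a^2\lesssim\sqrt N$.

To bound $z_i(t)$, condition on the history up to $t-T$, if $t>T$, and on all remaining random choices not belonging to neuron $i$ and its row. Each of the $2^{O(n)}$ possible continuations of $s_i$ determines the other spins and the $\mu_j(t)$, $j\ne i$. For each prescribed continuation the $J_{ij}(t)$ are independent, with means $W_{ij}(t)$ up to negligible terms. Hoeffding's inequality, a union bound and (10) give $\sum_jJ_{ij}(t)\mu_j(t)\lesssim\sqrt n|\mu(t)|+1$. By (4) and (5), $z_i(t)\lesssim1$.

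**One synapse given the others.** Extend the synapses to negative times as stationary chains that are reset to fair signs. Put $u_j(\tau)=s_i(\tau)s_j(\tau)$ for $\tau\ge0$, and $u_j=W_j=0$ before.

Let $t_0=t-6T$. Denote by $E_j$ the expectation given $\mathcal H_t$, the other synapses of the row up to time $t$, and $J_j$ up to time $t_0$. Denote by $E^0$ the prior started from $J_j(t_0)$. Then $E_j$ is $E^0$ tilted by $\exp\sum_\tau h_j(\tau)J_j(\tau)$, the sum running over $\tau\ge0$ in $(t_0,t)$. With $z^j=z-\sigma_jJ_j$ and $\psi(\tau)=\mathcal L'_\tau(z(\tau))$,

$$h_j=\tfrac12\big[\mathcal L_\tau(z^j+\sigma_j)-\mathcal L_\tau(z^j-\sigma_j)\big]=\sigma_j\psi-\frac{J_j\mathcal L_\tau''(z^j)}N+O(N^{-3/2}).\tag{11}$$

We have $\mathcal L''=O(\eta^{-2})$. Also $\psi(\tau)=b(s_i(\tau+1)-\phi(z(\tau)))+Z_i(\tau)/\eta$ is a martingale difference in the full filtration. Hence, for each deterministic sequence $c$,

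$$\sum_\tau c(\tau)h_j(\tau)\lesssim\eta^{-2}|c|/\sqrt N.\tag{12}$$

Under $E^0$, the mean of $J_j(\tau)$ is $W_j^0(\tau)=W_j(\tau)+O(\lambda^{\tau-t_0})$. Put $\tilde J_j=J_j-W_j^0$. For a sequence $v$, write as in (8)

$$\langle v\rangle=\sum_\tau v(\tau)\tilde J_j(\tau)=\sum_{r\ge t_0}\hat v(r)\zeta(r),\qquad\hat v(r)=\sum_{\tau>r}\lambda^{\tau-1-r}v(\tau).$$

The conditional variance of $\zeta(r)$ is

$$1-(\lambda J_j+qu_j)^2=1-\lambda^2-2\lambda qu_jJ_j-q^2u_j^2\le4q.\tag{13}$$

Our test sequences $v$ vanish before $t_0+T$, so the difference between $W^0$ and $W$ contributes only negligible terms.

Put $\Theta=\langle h_j\rangle$ and $\vartheta=\eta^{-2}\omega$. By (12), $\hat h_j\lesssim\vartheta$. By (13) and Freedman's inequality, $\Theta$ has exponential tails on the scale $\tilde O(\vartheta)$ under $E^0$. Expanding the density $e^\Theta/E^0e^\Theta$ gives

$$E_j\langle v\rangle=E^0\big[\langle v\rangle(\Theta+\tfrac12\Theta^2)\big]+\tilde O\big(\vartheta^3(E^0\langle v\rangle^2)^{1/2}\big).\tag{14}$$

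Let $p_j(\tau)=E_jJ_j(\tau)$, so that $p_j-W_j^0\lesssim\vartheta$. Define

$$r_j(\tau)=p_j(\tau)-W_j(\tau)-\sum_{\tau'}\lambda^{|\tau-\tau'|}\sigma_j(\tau')E_j\psi(\tau'),$$

where $\tau'$ runs over the times of the tilt.

**Claim.** *There are $\mathcal H_t$-measurable $\kappa_i\ge1$, with $\sum_i\kappa_i^2\lesssim N$, having the following property. Suppose that vectors $v(\tau)\in\mathbb R^N$, $t-4T\le\tau\le t$, and a sequence $w$ satisfy $|\sum c(\tau)v(\tau)|^2\lesssim\sum c(\tau)^2w(\tau)^2$ for all $c$. Then*

$$\sum_\tau v(\tau)\cdot r(\tau)\lesssim\Delta^2\kappa_i|w|.$$

*Proof.* Take $|w|=1$ and put $[v]^2=q\sum_{r,j}\hat v_j(r)^2$. Then $\sum_jE^0\langle v_j\rangle^2\le4[v]^2\lesssim1$. The remainders in (14) therefore add up to $\tilde O(\sqrt N\vartheta^3)$. Up to negligible terms,

$$(1-\lambda^2)\sum_r\hat v_j(r)\hat h_j(r)=\sum_{\tau,\tau'}v_j(\tau)\lambda^{|\tau-\tau'|}h_j(\tau').$$

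Apply $E_j$ to (11). Replacing $h_j$ by $\sigma_jE_j\psi$ on the right then costs $\tilde O(n\eta^{-2}\vartheta/\sqrt N)$ in total, by (10). Both errors are $\lesssim\eta^{-6}N^{-1/4}$.

It remains to bound the sums over $j$ of

$$\mathcal D_j=E^0[\langle v_j\rangle\langle h_j\rangle]-(1-\lambda^2)\sum_r\hat v_j(r)\hat h_j(r)\qquad\text{and}\qquad E^0[\langle v_j\rangle\langle h_j\rangle^2].$$

For arbitrary sequences $h_j,h_j'$, formulas (10) and (13) give

$$\sum_j|\mathcal D_j|\lesssim\sqrt n\,[v]\max|\hat h|,\qquad\sum_j\big|E^0\langle v_j\rangle\langle h_j\rangle\langle h'_j\rangle\big|\lesssim\sqrt N[v]\max|\hat h|\max|\hat h'|.\tag{15}$$

These bounds alone are not small, so we pass to a coarser time scale.

Take a grid of spacing $l=\lfloor N^{2/5}\rfloor$ starting at $t_0$. It has $\tilde O(N^{1/10})$ points. Let $v^\flat,h^\flat$ be obtained by moving each entry to the last grid point not after it. Then $\widehat{v-v^\flat}(r)=\sum_\tau c_r(\tau)v(\tau)$, where $|c_r(\tau)|\le1$ if $r$ and $\tau$ lie in the same cell and $|c_r(\tau)|\le ql$ otherwise. The sums of $c_r(\tau)^2$ over $r$ and over $\tau$ are both $\lesssim l$. With (12), this gives

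$$[v-v^\flat]\lesssim N^{-1/20},\qquad\widehat{h-h^\flat}\lesssim\eta^{-2}N^{-3/10}.$$

By (15), replacing $v,h$ by $v^\flat,h^\flat$ costs $\tilde O(\eta^{-4}N^{-1/20})$.

For $\tau_1\le\tau_2\le\tau_3$, the two-state chain satisfies exactly

$$E^0\tilde J(\tau_1)\tilde J(\tau_2)=\lambda^{\tau_2-\tau_1}\big(1-W^0(\tau_1)^2\big),$$

$$E^0\tilde J(\tau_1)\tilde J(\tau_2)\tilde J(\tau_3)=-2\lambda^{\tau_3-\tau_1}W^0(\tau_2)\big(1-W^0(\tau_1)^2\big).$$

Let $W_j^*$ be the maximum of $|W_j|$ on the grid. After the replacement, the two sums are bounded by

$$C\sum_j|v_j^\flat|_1\big(|h_j^\flat|_1W_j^{*2}+|h_j^\flat|_1^2W_j^*\big).$$

Here $\sum_j|v_j^\flat|_1^2\lesssim N^{1/10}$, $|h_j^\flat|_1\lesssim\eta^{-2}N^{-1/5}$ and $\sum_jW_j^{*2}\lesssim N^{3/5}$. Take $\kappa_i=1+N^{-1/10}(\sum_jW_{ij}^{*4})^{1/2}$, which is admissible by (10). Cauchy–Schwarz bounds the last display by $\tilde O(\eta^{-4}N^{-1/20}\kappa_i)$, and $\eta^{-6}N^{-1/20}\le\Delta^2$. ∎

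**The Stein identity.** Write $\alpha=\alpha_t$ and $w=1_t-\alpha$, where $1_t$ is the indicator of time $t$. Apply the Claim first to $v(\tau)=\alpha(\tau)\sigma(\tau)$. Apply it next to a unit vector placed at time $t$, which gives $|r(t)|\lesssim\Delta^2\kappa_i$. The vector $r(t)$ does not involve $s_k(t)$ for $k\neq i$, so (4) applies to it. Altogether,

$$\sum_\tau w(\tau)\,\sigma(\tau)\cdot r(\tau)\lesssim\Delta^2\kappa_ia_t.\tag{16}$$

Define

$$\mathcal A_j=\sum_\tau w(\tau)\sigma_j(\tau)\big(J_j(\tau)-W_j(\tau)\big),\qquad\mathcal X_j=\sum_{\tau,\tau'}w(\tau)\sigma_j(\tau)\lambda^{|\tau-\tau'|}\sigma_j(\tau')\psi(\tau').$$

Since $\sum_jW_j(\tau)\sigma_j(\tau)=(g/\lambda)\,x_\tau\cdot s_i$ and $\alpha(I+\Gamma)=x_t(I-\Gamma^4)$, we have

$$\sum_j\mathcal A_j=z(t)-\hat z(t)+\eta\,\alpha\cdot Z_i,\qquad\sum_j\mathcal X_j=x_t\Gamma^4\cdot\psi .$$

Let $G=G(z(t))$, where $G$ and its first three derivatives are bounded by $1$. Then

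$$E[\mathcal A_jG\mid\mathcal H_t]=E\big[G\mathcal X_j+G\,E_j(\mathcal A_j-\mathcal X_j)-{\rm Cov}_j(\mathcal X_j,G)+{\rm Cov}_j(\mathcal A_j,G)\mid\mathcal H_t\big].$$

Sum over $j$. The second term is controlled by (16).

For the third term, changing the path of $J_j$ changes $G$ by $O(N^{-1/2})$ and each $\psi(\tau')$ by $O(\eta^{-2}N^{-1/2})$. By (5), its sum is $\lesssim\eta^{-2}\omega^2$.

For the fourth term, $G$ is affine in $J_j(t)$, with slope $\sigma_jG'(z^j)+O(N^{-3/2})$. Also $G'(z^j)=E_jG'+O(p_j(t)^2+1/N)$. The part of $\mathcal A_j$ at time $t$ thus contributes $N^{-1}\sum_jE_jG'+\tilde O(\vartheta^2)$. The remaining part has covariance $-\sum_\tau\alpha(\tau)\sigma_j(\tau)\lambda^{t-\tau}$ with $J_j(t)$. The errors in this formula sum to $\tilde O(\sqrt N\vartheta|\alpha|)$, by the bound on $\Theta$ and (15). This part therefore contributes $\tilde O(|\alpha|(|x_t|+\vartheta))$.

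We have shown that

$$E[(z-\hat z)G-G'\mid\mathcal H_t]\lesssim\Delta^2\kappa_ia_t+|x_t|^2+E\big[\eta|\alpha\cdot Z_i|+|x_t\Gamma^4\cdot\psi_i|\mid\mathcal H_t\big].\tag{17}$$

Lemma A in the full filtration gives $\|Z\|\lesssim\sqrt N$ and $\|\psi\|\lesssim\sqrt N/\eta$. By Jensen's inequality, the right side of (17), as a vector in $i$, has norm $\lesssim\sqrt N(\Delta^2a_t+|x_t|^2)$.

Finally, the function

$$G(z)=\int_0^1E_ZF'\big(\hat z+u(z-\hat z)+\sqrt{1-u^2}\,Z\big)\,du$$

has the required bounds and solves $(z-\hat z)G-G'=F(z)-E_ZF(\hat z+Z)$. This proves Lemma 1. ∎

## 5. The nonlinear stage.

From now on $g>g_c$. Let $Q_t$ be the overlap matrix up to time $t$, and let $x_t=(Q(t,\tau))_{\tau<t}$. Dropping the factors $\lambda^{t-\tau}$ does not affect (9).

To any correlation matrix $Q$ on $\{0,\dots,t\}$, with strictly lower rows $x_\tau$, we associate a single-site process. Let $\gamma$ be a centred Gaussian vector with covariance $Q$, let $s(0)$ be an independent fair sign, and set

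$$s(\tau+1)={\rm sign}\big(\gamma(\tau)+g\,x_\tau\cdot s+\ell(\tau)\big).\tag{18}$$

Call its law $P_Q$, and put $\mathcal F(Q)=(E_Q[s(t+1)s(\tau)])_{\tau\le t}$.

**Lemma 3.** *With probability tending to one, $|x_{t+1}-\mathcal F(Q_t)|\le N^{-1/6}$ for all $t<\log^2N$.*

*Proof.* The probability of a trajectory of spins is $2^{-N}$ times the product over $i$ of the prior expectations of

$$\Pi(z)=\prod_{\tau\le t}\tfrac12\big(1+s_i(\tau+1)\phi(z(\tau))\big).$$

The derivatives of $\Pi$ up to order three are $O(\Pi)$, and $\Pi(z+v)\le e^{2b|v|_1}\Pi(z)$.

Replace the summands $\sigma_j(\tau)(J_{ij}(\tau)-W_{ij}(\tau))$, one $j$ at a time, by $\sigma_j(\tau)$ times a standard Gaussian not depending on $\tau$. The means agree, and the covariances differ by $O(qn/N)$, where $n=\log^2N$. By Taylor's formula each replacement multiplies the expectation by $1+O(n^3N^{-3/2})$. Also $\sum_jW_{ij}(\tau)\sigma_j(\tau)=g\,x_\tau\cdot s_i+O(qn^2)$.

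The probability of the trajectory is thus at most $e^{Cn^3\sqrt N}\prod_iP_{Q_t}(s_i)$. Fix a value of $Q_{t+1}$ for which some entry of $x_{t+1}-\mathcal F(Q_t)$ exceeds $N^{-1/5}$ in absolute value. By Hoeffding's inequality its probability is at most $2\exp(Cn^3\sqrt N-N^{3/5}/2)$. There are only $N^{O(n^2)}$ values. ∎

**Lemma 4.** *The following hold uniformly in $t$.*

*(a) If $\|Q-I\|_F,\|Q'-I\|_F\le\epsilon$, with $\epsilon$ small, then*

$$|\mathcal F(Q)-\mathcal F(Q')-(x_t-x_t')M|\le C\epsilon\|Q-Q'\|_F.$$

*(b) On each set $\|Q-I\|_F\le R$, the map $\mathcal F$ is uniformly continuous for the Frobenius norm. On such a set, deleting from (18) all couplings to one spin $s(\tau_0)$ changes $\mathcal F$ by $O_R\big((\sum_\tau x_\tau(\tau_0)^2)^{1/2}\big)$.*

*Proof.* Let $c_\tau$ be the largest $L^4$ norm of $v\cdot s$ over unit vectors $v$ supported in $[0,\tau]$. The spin $s(\tau+1)$ is the sum of a martingale difference, of $\phi(\gamma(\tau))$, and of a term $O(|x_\tau\cdot s|)$. Azuma's inequality and Gaussian concentration give $c_{t+1}^2\le C_R+C\sum_{\tau\le t}|x_\tau|^2c_\tau^2$. By Gronwall's lemma $c_\tau=O_R(1)$, also after a deletion.

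Two laws with relative entropy $H$ satisfy $|EF-E'F|^2\le2H(EF^2+E'F^2)$. Changing the field of a spin by $d$ costs relative entropy at most $b^2d^2/2$. This proves the statement on deletion.

For continuity, couple the Gaussian vectors through $Q^{1/2}$ and $Q'^{1/2}$. At most $4R^2$ eigenvalues lie below $1/2$. Comparing the square root with the Lipschitz function $\sqrt{\max(\cdot,u)}$, for $0<u<1/2$, gives

$$\|Q^{1/2}-Q'^{1/2}\|_F\le\frac{\|Q-Q'\|_F}{2\sqrt u}+4R\sqrt u.$$

This proves (b).

For (a), put $\alpha=x_tQ_{t-1}^{-1}$, $d=1-\alpha\cdot x_t$ and $\hat z=\alpha\cdot\gamma+g\,x_t\cdot s$. Integrating out $\gamma(t)$ gives, for a unit vector $v$,

$$v\cdot\mathcal F(Q)=E_Q[(v\cdot s)\phi_d(\hat z)],\qquad\phi_d(x)=E\phi(x+\sqrt d\,Z).$$

Let $D=\|Q-Q'\|_F$. The joint laws of $(\gamma,s)$ have relative entropy $O(D^2)$, and the integrand has $L^2$ norm $O(\epsilon)$. Changing the law thus costs $O(\epsilon D)$.

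Next, $\alpha-\alpha'=x_t-x_t'+O(\epsilon D)$, $d-d'=O(\epsilon D)$ and $\phi_d'(x)=\chi+O(\epsilon+|x|)$. Changing the integrand therefore gives

$$\chi E_Q\big[(v\cdot s)\,(x_t-x_t')\cdot(\gamma+gs)\big]+O(\epsilon D).$$

Replacing $E_Q$ by $E_I$ costs $O(\epsilon D)$ and leaves $v\cdot(x_t-x_t')M$. ∎

Put $\Omega_t=\rho^{t-t_1}|x_{t_1}|$. Fix a small $\delta_0>0$, and let $t_*$ be the first time with $\Omega_t\ge\delta_0$. By (9),

$$t_*=t_N+O_P(1).\tag{19}$$

Since $\mathcal F(I)=0$, Lemmas 3 and 4(a) give $x_{t+1}=x_tM+O(\|Q_t-I\|_F^2+N^{-1/6})$. By induction, for $t_1\le t\le t_*$,

$$x_t=\pm\Omega_t\Big(\frac{\pi_t}{|\pi_{t_1}|}+O(\Omega_t)+o(1)\Big),\qquad\|Q_t-I\|_F=O(\Omega_t)+\tilde O(\Delta^2).\tag{20}$$

Here $o(1)$ is in probability, and $0.8\le|\pi_t|/|\pi_{t_1}|\le1$. Formulas (19) and (20) prove the first assertion of (ii).

**The reduced model.** By (20), the network is aligning with a mixture of many old states. We replace this mixture by a Gaussian variable.

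Let $X_1,X_2$ be standard Gaussians with correlation $\chi$, and put $X=gX_1+X_2$. Given a small $m_0>0$, define recursively

$$h(t)=m_tX+\gamma(t)+g\,u(t),\qquad u(t)=\sum_{1\le\tau<t}\bar Q(t,\tau)s(\tau),\qquad s(t+1)={\rm sign}(h(t)+\ell(t)),\tag{21}$$

$$m_t=E[X_1s(t)],\qquad\bar Q(t,\tau)=E[s(t)s(\tau)]\qquad(t,\tau\ge1).$$

The Gaussian process $\gamma$ is independent of $X_1,X_2$. Its covariance is $\bar Q(t,\tau)-m_tm_\tau$ for $t,\tau\ge1$, and $\gamma(0)$ is an independent variable of variance $1-m_0^2$. Gaussian integration by parts gives

$$m_t=(\chi+g)E\Psi'(X),\qquad\Psi(x)=E[s(t)\mid X=x].\tag{22}$$

We now compare the network with (21). For small $\epsilon>0$, let $t_\epsilon$ be the first time with $\Omega_t\ge\epsilon$. Let $\pi$ be $\pm\pi_{t_\epsilon}$, with its last entry removed and normalized to unit length. By (20), $x_{t_\epsilon}=m_0\pi+O(\epsilon^2)+o(1)$ for some $m_0\in[0.8\epsilon,\rho\epsilon]$.

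Let $\hat\gamma(\tau)$, $\tau<t_\epsilon$, be independent standard Gaussians, and put $\hat\gamma(t_\epsilon+t)=m_t\,\pi\cdot\hat\gamma+\gamma(t)$. Call $\hat Q$ the covariance of $\hat\gamma$. Its row $\hat x_{t_\epsilon+t}$ consists of $m_t\pi$, followed for $t\ge1$ by $m_0m_t$ and by the $\bar Q(t,\tau)$. For $t-t_\epsilon$ bounded and $\|\hat Q_t-I\|_F\le R$, we claim that

$$|\mathcal F(\hat Q_t)-\hat x_{t+1}|=O_R\big(\epsilon\|\hat Q_t-I\|_F\big)+o(1).\tag{23}$$

To see this, delete the couplings to $s(t_\epsilon)$, using Lemma 4(b). The later spins then obey (21), with $X$ replaced by $X_N=\pi\cdot(gs+\hat\gamma)$. The pairs $(\hat\gamma(\tau),s(\tau+1))$, $\tau<t_\epsilon$, are independent, and both $\max_\tau|\pi(\tau)|$ and $|\pi U-\pi|$ tend to zero. So $X_N$ converges in law to $X$, which settles the entries after $t_\epsilon$.

For $\tau\le t_\epsilon$, Taylor's formula gives

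$$E[s(\tau)\Psi(X_N)]=\big(g\pi(\tau)+\chi\pi(\tau-1)\big)E\Psi'(X_N)+O\big(\pi(\tau)^2+\pi(\tau-1)^2\big).$$

By (22) this matches the old entries, with total error $o(1)$. The entry of $\hat x_{t+1}$ at $t_\epsilon$ is itself within the error in (23), because $m_{k+1}\le b\|h(k)-\gamma(k)\|_{L^2}$. This proves (23).

Put $d_t=|x_t-\hat x_t|$. For $t_\epsilon\le t<t_*$, as long as the sum below is at most $\Omega_t$, Lemmas 3 and 4(a) and (23) give

$$d_{t+1}\le\rho d_t+C\Omega_t\Big(\epsilon+\sum_{t_\epsilon\le\tau\le t}d_\tau\Big)+o(1).$$

Since $\sum_{t\le t_*}\Omega_t=O(\delta_0)$, Gronwall's lemma gives $d_t/\Omega_t=O(\epsilon\log(1/\epsilon))+o(1)$. For small $\delta_0$ and $\epsilon$, (20) then implies

$$\|Q_{t_*}\|\le2,\qquad\|\hat Q_{t_*}\|\le2,\qquad m_{t_*-t_\epsilon}\ge\delta_0/2.\tag{24}$$

During $L$ further steps both matrices stay in a set as in Lemma 4(b), because $|x_t|^2\le\|Q_{t-1}\|\le2+L$, and likewise for $\hat Q$. Hence, for each fixed $L$,

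$$\|Q_{t_*+L}-\hat Q_{t_*+L}\|_F\to0\quad\text{in probability, as }N\to\infty\text{ and then }\epsilon\to0.\tag{25}$$

## 6. The freezing stage.

We show that the reduced model freezes, uniformly in $m_0$, and then return to the network.

Write $X_1=\chi X_2+\sqrt{1-\chi^2}\,X_3$, with $X_3$ an independent standard Gaussian. Suppose that the $m_t$ and $\bar Q(t,\tau)$ constructed so far are nonnegative. Then the spins are odd nondecreasing functions of the inputs $m_tX+\gamma(t)+\ell(t)$.

Given $X_3$, the Gaussian parts of the inputs have nonnegative covariances. By Pitt's theorem [13], nondecreasing functions of such a Gaussian vector are nonnegatively correlated, and this persists when independent variables are added. Hence

$$\bar Q(t,\tau)\ge E[F_t(X_3)F_\tau(X_3)]\ge0,\qquad F_t(X_3)=E[s(t)\mid X_3],\tag{26}$$

since the $F_t$ are odd and nondecreasing. By induction the model is monotone at all times.

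**Proposition 5.** *Let $m_*>0$ be small enough and $0<m_0\le m_*$. Once $m_t\ge m_*$, this remains true forever.*

*Proof.* Let $k\le\infty$ be the first time with $m_k\ge m_*$, and fix $1<\rho'<\rho$. We prove by induction on $t$ that

$$m_t\ge\rho'\min(m_{t-1},m_*),\qquad\bar Q(t,\tau)\le Km_tm_\tau\quad(1\le\tau<t,\ \tau\le k).\tag{27}$$

Here $K$ is a large constant. The constants in $O(\cdot)$ do not depend on $K$, and $o(1)$ refers to $m_*\to0$ at fixed $K$.

Assume (27) up to time $t$. For $\tau\le\min(t,k)$ it gives

$$h(\tau-1)-\gamma(\tau-1)=O\big(m_{\tau-1}(1+|X|)\big).\tag{28}$$

Hence $m_\tau=O(m_*)$, and geometric growth gives $\sum_{\tau\le\min(t,k)}m_\tau=O(m_*)$.

*The first inequality.* The spins with $\tau\le\min(t,k)$ contribute $o(1)m_{t'}$ to each $h(t')$. By monotonicity, their effect is dominated by a shift $o(1)$ of $X$. Without them, $s(t+1)$ is an odd nondecreasing function of the inputs at times from $\min(t,k)$ to $t$. At all these times $m_{t'}\ge m:=\min(m_t,m_*)$. Lemma B of the Appendix gives

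$$E[s(t+1)\mid X=x]\ge\chi m(x-o(1))-Cm^2x^2\qquad(x\ge0).$$

By oddness and (22), $m_{t+1}\ge(\rho-o(1))m\ge\rho'm$.

*The second inequality.* We use induction on $\tau\le\min(t,k)$. Note that $m_\tau=O(\min(m_*,m_{t+1}))$ and $m_{\tau-1}\le m_\tau/\rho'$.

Put $y=\gamma(\tau-1)$, $a=gKm_\tau$ and $a'=Km_{\tau-1}/(1-m_{\tau-1}^2)$. By (27), for $t'\le t$ with $t'\ne\tau-1$, the regression coefficient of $\gamma(t')$ on $y$ is at most $a'm_{t'}$ in absolute value.

Keep all coefficients in (21) fixed. Let $S_1(x)$ be the spin at time $t+1$ when $X=x$ and the couplings to $s(\tau)$ are deleted. Let $S_0(x)$ be the same spin when the components of $\gamma$ along $y$ are removed too. By monotonicity, $s(t+1)$ lies between $S_1(X)$ and $S_1(X+as(\tau))$, and

$$S_0(x-a'|y|)\le S_1(x)\le S_0(x+a'|y|).$$

Let $\Psi_0(x)=ES_0(x)$ and $P=E\Psi_0'(X)$. Since $\Psi_0$ is odd and nondecreasing, $E\Psi_0(X)^2\le E|\Psi_0(X)|=O(P)$. If a nondecreasing $\Psi$ lies between $\Psi_0(\cdot-d)$ and $\Psi_0(\cdot+d)$, then

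$$E\Psi'(X)=P+O(d\sqrt P),\qquad E[(1+|X|)\Psi'(X)]=O(\sqrt P).\tag{29}$$

This follows by moving derivatives and shifts onto the Gaussian density and using Cauchy–Schwarz. The constants grow at most like $e^{Cd^2}$, so (29) can be averaged over $y$ when $d=a+a'|y|$.

By (22) and (29), $m_{t+1}=(\chi+g)P+O(Km_\tau\sqrt P)$. Since $m_\tau=O(\sqrt{m_*m_{t+1}})$, it follows that

$$(\chi+g)P=(1+o(1))m_{t+1},\qquad Km_\tau\sqrt P=o(P).$$

Now split

$$\bar Q(t+1,\tau)=E\big[s(\tau)(s(t+1)-S_1(X))\big]+E[\phi(y)S_1(X)]+E\big[(\phi(h(\tau-1))-\phi(y))S_1(X)\big].$$

The first term is at most $E|S_1(X+as(\tau))-S_1(X)|$. Given all random inputs except $\ell(\tau-1)$, (28) shows that $s(\tau)=\pm1$ with probability $\frac12(1\pm\phi(y))+O(m_\tau(1+|X|))$. By (29), this term is at most $(1+o(1))aP$.

The second term is at most $E[\phi(y)(\Psi_0(X+a'y)-\Psi_0(X))]=(1+o(1))\chi a'P$.

In the third term we expand $\phi$ around $y$. The remainder is $O(m_\tau^2)$, and the term in $X$ is $O(m_\tau P)$ by (29). The terms left are

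$$g\,\bar Q(\tau-1,\tau')\,E[\phi'(y)s(\tau')S_1(X)],\qquad\tau'<\tau-1.$$

Each of $s(\tau')$, $S_1(X)$ and $s(t+1)$ differs from its version in the system defining $S_0$ with probability $O(Km_\tau)$. The expectation therefore equals $E\phi'(y)\,\bar Q(t+1,\tau')+O(Km_\tau)$, which is $O(Km_\tau)$ by the induction on $\tau$. These terms sum to $O(K^2m_\tau^3)$. Altogether,

$$\bar Q(t+1,\tau)\le\Big[(1+o(1))K\,\frac{g+\chi/\rho'}{g+\chi}+O(1)\Big]m_\tau m_{t+1}.$$

The fraction is less than one. Choosing first $K$ large and then $m_*$ small closes the induction. ∎

Fix such an $m_*$ with $m_*\le\delta_0/2$.

**Proposition 6.** *Suppose that $0<m_0\le m_*\le m_k$ for some $k\ge1$, and that $\bar Q$ has norm at most $2$ on $\{1,\dots,k\}$. Then, uniformly in $m_0$ and $k$,*

$$\frac1L\sum_{k\le\tau<k+L}\bar Q(k+L,\tau)\to1\qquad(L\to\infty).$$

*Proof.* For $t\ge k$, Proposition 5 bounds $E[X_3F_t(X_3)]=g\sqrt{1-\chi^2}\,m_t/(\chi+g)$ from below. Thus $F_t(x)\ge c>0$ for all $x$ beyond a fixed level. By (26), $\bar Q(t,\tau)\ge c_*>0$ for all $t,\tau\ge k$.

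*The fields are rarely bounded.* Fix $R,\theta>0$ and $t\in[k,k+L)$. Let $\mathcal E$ be the event that $|h(t)|\le R$, and that $|h(\tau)|\le R$ for at least $\theta L$ times $\tau\in[k,t-2]$.

For $0\le j\le L^{1/8}$, add $jL^{-3/4}$ to every $\ell(\tau)$ with $k\le\tau<k+L$, keeping the coefficients fixed. Call the resulting fields $h^j$ and the resulting event $\mathcal E_j$. The law of the noise changes by $O(L^{-1/8})$ in total variation, so $P(\mathcal E_j)=P(\mathcal E)+o(1)$.

The fields increase with $j$. Whenever $|h^j(\tau)|\le R$, the spin at time $\tau+1$ is strictly larger in system $j+1$ than in system $j$ with conditional probability at least $cL^{-3/4}$. Each such occurrence adds at least $2gc_*$ to $h^{j+1}(t)-h^j(t)$. Outside an event of probability $o(1)$, the event $\mathcal E_j$ thus forces $h^{j+1}(t)>R$, which excludes all later $\mathcal E_{j'}$. Hence $\lfloor L^{1/8}\rfloor(P(\mathcal E)-o(1))\le1$, and $P(\mathcal E)\to0$.

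Since $\theta$ is arbitrary, the average of $P(|h(t)|\le R)$ over $t\in[k,k+L)$ tends to zero for every $R$. The same holds for $u(t)$, because $h-gu$ has bounded variance.

*The spins rarely flip.* Put $e_t=\sum_{1\le\tau<t}\bar Q(t,\tau)^2$. By convexity,

$$e_{t+1}-e_t\ge\bar Q(t+1,t)^2+2E[(s(t+1)-s(t))u(t)].\tag{30}$$

With $w=m_tX+\gamma(t)+\ell(t)$, we also have

$$(s(t+1)-s(t))u\ge2|u|\,1\{s(t+1)\ne s(t)\}-4|u|\,1\{g|u|\le|w|\}.$$

The expectation of the last term has time average $o(1)$, by the previous step. Since $0\le e_t\le L+2$, summing (30) shows that $E[|u|\,1\{s(t+1)\ne s(t)\}]$ has bounded time average. As $u$ is rarely bounded, the time average of $P(s(t+1)\ne s(t))$ tends to zero.

Summing (30) again gives $e_{k+L}\ge L-o(L)$. The times before $k$ contribute at most $2$, and $\bar Q\ge\bar Q^2$ entrywise. ∎

**End of the proof of (ii).** Let $0<\theta\le1/100$, $t_2=t_*+L$ and $\xi=s(t_2)$. For $L$ large, (24), (25) and Proposition 6 give, with probability tending to one,

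$$\sum_{t_*\le\tau<t_2}Q(t_2,\tau)\ge(1-\theta)L.$$

Call neuron $i$ *lost* if it differs from $\xi_i$ at more than $L/10$ of these times. At most $5\theta N$ neurons are lost in this way. After $t_2$, a neuron also becomes lost when it first differs from $\xi_i$.

Put $\mathcal M_t=\sum_{t_*\le\tau<t}\lambda^{t-1-\tau}\ge c\min(t-t_*,\sqrt N)$, and write

$$z(t)=g\sum_{t_*\le\tau<t}\lambda^{t-1-\tau}Q(t,\tau)s(\tau)+v(t).$$

While at most $6\theta N$ neurons are lost, the first term at any other neuron $i$ has the sign of $\xi_i$ and size at least $g\mathcal M_t/2$.

By (24), $|v(t)|\le2g\sqrt N+\|J(t)-W(t)\|$. A net argument gives $\|J(0)\|=O(\sqrt N)$, and the matrix Freedman inequality applies to the sum in (8). With probability tending to one, for all $t\le N^{2/3}$,

$$|v(t)+\ell(t)|^2\le CN\big(1+N^{1/10}\min(qt,1)\big).$$

At most $4|v(t)+\ell(t)|^2/(g\mathcal M_t)^2$ neurons become lost at step $t$. The sum of these numbers up to time $N^{2/3}$ is $(O(1/L)+o(1))N$, which is below $\theta N$ for large $L$. Thus a set $V$ of at least $(1-6\theta)N$ neurons is never lost up to that time.

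With probability tending to one, every synapse is reset between $t_2$ and $N^{2/3}$. Then $J_{ij}=\xi_i\xi_j$ on $V\times V$. From that moment $\xi_iz_i\ge(1-12\theta)\sqrt N$ on $V$, until some neuron of $V$ flips. Such a flip has probability at most $Ne^{-c\sqrt N}$ per step, so with probability tending to one none occurs before time $e^{N^{1/3}}$. Renaming $\theta$ and using (19) completes the proof. ∎

## 7. Conclusions.

For two-state synapses, inverse temperature $b/\sqrt N$ and a random initial state, we have determined the critical transition probability of the fully connected network proposed in [1], in the absence of stimuli:

$$q_c=\frac{\chi^{-1}-\chi}{\sqrt N}.$$

The numerator tends to $\sqrt{\pi/2}-\sqrt{2/\pi}\approx0.455$ as $b\to\infty$. For fixed $g<g_c$, the network can be far more plastic than $q=O(1/N)$ without imprinting its own activity for $\exp(N^c)$ steps. For fixed $g>g_c$, the symmetry breaking anticipated in [1] selects a pattern in logarithmic time, on all but an arbitrarily small fraction of the neurons.

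Counting only the Hebbian trace would give the threshold $\chi g=1$. The true threshold is lower, because random synapses that outlive a state carry its overlaps forward in time.

The proof does not cover $g=g_c$, zero temperature, synapses with more than two states, or external stimuli.

## Appendix

We use the matrix Freedman inequality [12]. Consider a $d_1\times d_2$ matrix martingale started at zero, with increments of norm at most $R$. The probability that its norm reaches $x$, while both predictable quadratic variations have norm at most $v$, is at most $(d_1+d_2)\exp(-x^2/(2v+2Rx/3))$.

**Lemma A.** *Given the past, let $X_1(\tau),\dots,X_N(\tau)$ be independent, centred and $\lesssim1$.*

*(a) We have $\|X\|\lesssim\sqrt N$. Moreover, $\sum_i(c\cdot X_i)^4\lesssim N|c|^4$ simultaneously for all $c$ supported in an interval of length $T$.*

*(b) Let $X'$ be adapted, with entries $\lesssim1$. On the event $\|X'\|\lesssim\sqrt N$, the strictly lower triangular part of $XX'^{\sf T}/N$ has norm $\lesssim\omega$. For $X=f$ and $X'=S$, under (5), the bound is $N^{2\varepsilon}\omega$.*

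In applications, $y$ is set to zero from the first time that is not good. Unbounded arrays are truncated and recentred, at negligible cost.

*Proof.* (a) Consider an interval and a set of $k$ neurons. Apply Azuma's inequality to the bilinear forms of this submatrix. A union bound over nets of size $e^{O(n+k)}$ and over at most $N^k$ sets shows that every such submatrix has norm $\lesssim\sqrt{n+k}$. The $k$-th largest of the $|c\cdot X_i|$ is therefore $\lesssim|c|\sqrt{1+n/k}$. Sum the fourth powers and use $n^2\lesssim N$.

(b) Reveal the $X_i(\tau)$ one at a time. The increment is $X_i(\tau)$ times the matrix whose only nonzero row, number $\tau$, is $(X_i'(\tau'))_{\tau'<\tau}$. On a pair of intervals its norm is $\lesssim\sqrt n$. The two quadratic variations are $\lesssim nN$ and $\lesssim n\|X'\|^2$. For $f$ and $S$ they are $O(nN^{1+\varepsilon})$. Freedman's inequality concludes. ∎

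The last lemma says that monotone feedback cannot reduce the response to a uniform field below its bare value $\chi$. It combines Gaussian isoperimetry [14] with an isoperimetric property of the logistic law that goes back to Bobkov [15].

**Lemma B.** *Let $F:\mathbb R^k\to\{-1,1\}$ be nondecreasing and almost everywhere odd. Let $\gamma$ be a centred Gaussian vector with variances at most $1$. Let $\ell$ be independent of $\gamma$, with independent coordinates distributed as in (1). Then, with $C$ depending only on $b$,*

$$EF(\gamma+\ell+\delta\mathbf 1)\ge\chi\delta-C\delta^2\qquad(\delta\ge0).$$

*Proof.* Put $H(v)=\phi^{-1}(EF(v+\ell))$. In each coordinate $F$ is a threshold function, and $\phi'=b(1-\phi^2)$. The Efron–Stein inequality gives

$$\sum_j\partial_jEF(v+\ell)=b\sum_jE\,{\rm Var}_{\ell_j}F\ge b\big(1-(EF)^2\big).$$

Hence $H(v+\delta\mathbf 1)\ge H(v)+\delta$.

Let $p_\delta(y)=P(H(\gamma+\delta\mathbf 1)>y)$ and $p=p_0$, and let $\Phi$ be the Gaussian distribution function. Then

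$$p_\delta(y)\ge p(y-\delta),\qquad p_\delta(y)\ge\Phi\big(\Phi^{-1}(p(y))+\delta\big).\tag{31}$$

The second bound uses [14]: the $\delta$-neighbourhood of a set of standard Gaussian measure $\Phi(a)$ has measure at least $\Phi(a+\delta)$. It applies because moving the underlying standard Gaussian vector by $\delta$ moves each coordinate of $\gamma$ by at most $\delta$.

The variable $H(\gamma)$ is symmetric. For $R>0$, let $y_0=\sup\{y\in[0,R]:p(y)\le\Phi(-y)\}$. The first bound in (31) gives

$$\int_{-y_0}^{y_0+\delta}(p_\delta-p)\ge\delta P(|H(\gamma)|\le y_0)\ge\delta P(|Z|\le y_0).$$

For $y_0<|y|\le R$, the number $p(y)$ lies between $\Phi(-y)$ and $1/2$. The second bound in (31) then gives $p_\delta(y)-p(y)\ge\delta\Phi'(y)-C\delta^2$. Since $p_\delta\ge p$, these estimates, applied with $R-\delta$ in place of $R$, yield

$$\int_{-R}^R(p_\delta-p)\ge\delta P(|Z|\le R)-C(1+R)\delta^2.$$

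For $R\le\delta$ this is trivial. Integrate against the positive weight $-\phi''(R)\,dR$ on $(0,\infty)$. The left side becomes $\int\phi'(p_\delta-p)=EF(\gamma+\ell+\delta\mathbf 1)$, and the right side becomes $\chi\delta-C\delta^2$. ∎
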